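# Selection consistency of the iterated bridge estimator in the accelerated failure time model under heavy censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In genomic studies of survival, markers are often selected by penalized least squares with Kaplan–Meier weights. Huang and Ma (2010) showed that one bridge iteration from the Lasso is sign consistent when $\log p=o(n)$. They assumed subgaussian errors that are independent of the weights, which excludes ordinary random censoring. In this article, we remove both assumptions. We assume independent censoring with sufficient follow-up, finite error variance, and nonzero coefficients bounded away from zero and infinity. The covariates are bounded and satisfy a lower eigenvalue bound and an $L_1$–$L_2$ norm equivalence.

For a fixed true model, bridge index $1/2$ and a penalty equal to a large multiple of $\sqrt{\log p/n}$, a moment of order $3/2$ of the inverse probability weighted error is enough. With probability tending to one, the iterations then converge to the global minimizer of the bridge criterion, which has the correct signs. The exponent $3/2$ cannot be lowered, and no fixed number of iterations attains it over all such designs. Under proportional hazards censoring, with errors having all moments, the critical censoring proportion is $2/3$, whereas the one-step estimator can fail above $3/5$.

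**Keywords** Bridge penalization; Censored data; High dimensional data; Kaplan–Meier weights; Selection consistency

## 1 Introduction

Prognostic studies in genomics relate thousands of markers to a survival time, with the aim of finding the few that matter. Often a large share of the patients are censored. The accelerated failure time (AFT) model is convenient here because it can be fitted by least squares with Kaplan–Meier weights (Zhou 1992; Stute 1993). When censoring is heavy, however, a few long survivors carry large weights, and an irrelevant marker may be selected because it happens to fit them.

Huang and Ma (2010) combined this loss with the bridge penalty and computed the estimate by reweighted Lasso steps. Their Theorem 2 states that the first step is sign consistent when the true model has fixed size, $\log p=o(n)$, and the penalty per observation has order $\sqrt{\log p/n}$. It requires subgaussian errors that are independent of the Kaplan–Meier weights. Other penalties for the same loss have since been studied by Hu and Chai (2013), Feng et al. (2020) and Li et al. (2025). The independence assumption reappears as condition (C4) of Feng et al. (2020). We show in Sect. 2 that it fails under ordinary random censoring.

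For uncensored data, reweighted Lasso methods are well understood. See Zhang (2010), Huang and Zhang (2012) and Fan et al. (2014), and Zhang and Zhang (2012) for the relation between local and global minimizers. These analyses use a penalty that dominates the largest coordinate of the score. With heavy-tailed errors, Pan et al. (2021) restore this domination by changing the loss. Under heavy censoring, the weighted least squares score can exceed $\sqrt{\log p/n}$ by a power of $n$, so these arguments do not apply. The global bridge minimizer is known to tolerate a small penalty when $p<n$ (Knight and Fu 2000; Huang et al. 2008). We know of no corresponding result for the computed estimate with censored data and $p\gg n$.

In this article, we keep the algorithm, the order of the penalty and the range $\log p=o(n)$ of Huang and Ma (2010). We assume independent censoring with sufficient follow-up, finite error variance, signals of constant order and a nondegenerate bounded design. We first show that the Lasso retains every important covariate even when its penalty is far below the score. We then give a tail condition under which the iterations remove all false positives, and show that its exponent is sharp. We also determine, to within a factor of about two, how many iterations are needed in the worst case.

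The model is described in Sect. 2 and the algorithm in Sect. 3. The results are stated in Sect. 4 and applied to two censoring models in Sect. 5. Limitations are discussed in Sect. 6. All proofs are in the Appendix.

## 2 Bridge estimation in the AFT model

Let $T_i$ and $C_i$ be the logarithms of the failure and censoring times, and let $X_i\in\mathbb R^p$, $p\ge2$. The model is

$$T_i=\alpha+X_i'\beta_0+\varepsilon_i,\qquad i=1,\dots,n.$$

We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. Order the subjects by $Y_i$, with failures first at ties. The subject of rank $i$ has Kaplan–Meier weight

$$w_{(i)}=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}}=\frac{\delta_{(i)}}n\prod_{j<i}\Big(\frac{n-j+1}{n-j}\Big)^{1-\delta_{(j)}}.\tag{1}$$

Write $w_i$ for the weight of subject $i$. Then $w_i\ge\delta_i/n$ and $\sum_iw_i\le1$. For fixed $0<\gamma<1$, define

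$$Q(\beta)=\min_a\frac12\sum_iw_i(Y_i-a-X_i'\beta)^2,\qquad L(\beta)=Q(\beta)+\lambda\sum_j|\beta_j|^\gamma .$$

This is the criterion of Huang and Ma (2010) divided by $n$, so their penalty is $n\lambda$. Let $\bar X_w$ be the weighted mean of the covariates, and put

$$z=\sum_iw_i(X_i-\bar X_w)\varepsilon_i,\qquad \hat\Sigma=\sum_iw_i(X_i-\bar X_w)(X_i-\bar X_w)'.$$

Then

$$Q(\beta_0+u)-Q(\beta_0)=\tfrac12u'\hat\Sigma u-z'u.\tag{2}$$

To see why the weights depend on the errors, let $G(t)=P(C\ge t)$ and suppose that $X$, $\varepsilon$ and $C$ are independent, with $\mathrm E\varepsilon=0$. The number of positive weights is $\sum_i\delta_i$, and its covariance with $\sum_i\varepsilon_i$ is $n\mathrm E\{\varepsilon G(T)\}$. Given $X$, $G(T)$ is nonincreasing in $\varepsilon$. The covariance is therefore negative unless $G(T)$ is almost surely a function of $X$ alone.

Our conditions are expressed through the inverse probability weighted error

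$$\xi=\frac{\delta|\varepsilon|}{G(T)},\qquad\text{for which}\qquad \mathrm E\xi^s=\mathrm E\{|\varepsilon|^sG(T)^{1-s}\}.$$

## 3 Computation

We use the algorithm of Huang and Ma (2010). As in their theory, the same $\lambda$ is used at every step.

1. Compute a Lasso estimate $\beta^{(0)}\in\arg\min\{Q(\beta)+\lambda\|\beta\|_1\}$.
2. For $k=1,2,\dots$, set $\omega_j=\gamma\lambda|\beta_j^{(k-1)}|^{\gamma-1}$ and compute $\beta^{(k)}\in\arg\min\{Q(\beta)+\sum_j\omega_j|\beta_j|\}$.

A coefficient equal to zero has $\omega_j=\infty$ and stays at zero. Any minimizer may be taken at each step. We write $\beta^{(\infty)}$ for the limit when it exists. For $\gamma=1/2$, $\beta^{(1)}$ is the estimator in their Theorem 2.

## 4 Asymptotic properties

The vectors $(X_i,\varepsilon_i,C_i)$ are independent and identically distributed, with a law that may depend on $n$. Let $A=\{j:\beta_{0j}\ne0\}$, $q=|A|\ge1$, $Z=(1,X')'$ and $r=\sqrt{\log p/n}$. The penalty $\lambda$ is nonrandom, and $\|\cdot\|$ is the $\ell_2$ norm. We make the following assumptions, with constants $b,\kappa>0$ and $M\ge1$.

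**(B1)** $b\le|\beta_{0j}|\le1/b$ for $j\in A$, and $\log p=o(n)$.

**(B2)** $\mathrm E(\varepsilon\mid X)=0$, $\varepsilon^2$ is uniformly integrable in $n$, and $\|X\|_\infty\le M$.

**(B3)** $C$ is independent of $(X,\varepsilon)$, $G(T)>0$ almost surely, and $1/G(T)=O_p(1)$.

**(B4)** For all $u\in\mathbb R^{p+1}$, $\ \kappa\|u\|\le\{\mathrm E(Z'u)^2\}^{1/2}\le\kappa^{-1}\mathrm E|Z'u|$.

When the law of $(T,\varepsilon,C)$ is fixed, uniform integrability means $\mathrm E\varepsilon^2<\infty$, and the last part of (B3) is automatic. The condition $G(T)>0$ is the usual requirement of sufficient follow-up. We do not bound $G(T)$ away from zero, and ties are allowed. The second inequality in (B4) holds if the linear forms $Z'u$ have bounded standardized fourth moments.

In place of (B4), Huang and Ma (2010) use the sparse Riesz condition (SRC). It requires that, with probability tending to one, all principal submatrices of $\hat\Sigma$ of order at most $(3+4c^*/c_*)q$ have eigenvalues in a fixed interval $[c_*,c^*]\subset(0,\infty)$. Condition (B4) imposes no upper eigenvalue bound, but it concerns all directions and is not implied by the SRC.

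We begin with the initial estimate.

**Theorem 1** *Suppose that (B1)–(B4) hold. For every $\epsilon>0$ there is a constant $K$ such that, if $\lambda\ge Kr$ and $q\lambda^2\to0$, then $P(\|\beta^{(0)}-\beta_0\|\le\epsilon)\to1$.*

No tail condition on $\xi$ is needed. Taking $\epsilon<b$ shows that the Lasso keeps all important covariates. This matters because a covariate that is dropped never returns. The number of false positives may still be a power of $n$.

To describe the later steps, define

$$\eta_n=\inf_{x>0}\big\{r^2x+\mathrm E\min(\xi^2/x,\ \xi)\big\},\qquad \zeta_n=\sqrt q\,(\eta_n+\lambda),$$

$$a_k=2-\gamma-\frac{1-\gamma}k,\qquad s_k=\frac{2a_k}{2a_k-1},\qquad 1\le k\le\infty .$$

We show in the Appendix that $\|z\|_\infty=O_p(\eta_n)$ and $\eta_n\to0$. The exponents $s_k$ decrease from $s_1=2$ to $s_\infty=(4-2\gamma)/(3-2\gamma)$.

**Theorem 2** *Suppose that (B1)–(B4) hold and $\lambda\ge Kr$ for a sufficiently large constant $K$.*

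- **i.** *If $\zeta_n^{2-\gamma}=o(\lambda)$, then with probability tending to one the limit $\beta^{(\infty)}$ exists, is the unique global minimizer of $L$, and*
$$\operatorname{sgn}(\beta^{(k)})=\operatorname{sgn}(\beta_0)\quad\text{for all }\ \log n\le k\le\infty .$$
*Moreover, $\|\beta^{(\infty)}-\beta_0\|=O_p(\zeta_n)$.*
- **ii.** *If $k\ge2$ is fixed and $\zeta_n^{a_k}=o(\lambda)$, then with probability tending to one $\beta^{(k)}$ and all later iterates have the signs of $\beta_0$.*
- **iii.** *If $\xi^2$ is uniformly integrable and $(\sqrt q\lambda)^{2-\gamma}=o(\lambda)$, the conclusion of (ii) holds with $k=1$. If $q$ is bounded and $p\to\infty$, the SRC may replace (B4) in this part.*

Part (iii) gives the conclusion of Huang and Ma (2010) for their estimator and their design condition. Under independent censoring, a second moment of $\xi$ replaces both subgaussianity and independence of the weights. Parts (i) and (ii) go further, since they allow $\lambda/\eta_n\to0$. All three parts allow $q$ to grow. For bounded $q$, a penalty that tends to zero slowly enough satisfies (i) for every censoring law permitted by (B3).

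We say that the true model is *fixed* if $A$, $\alpha$, $\beta_{0A}$ and the law of $(X_A,\varepsilon,C)$ do not depend on $n$.

**Corollary 1** *Suppose that the true model is fixed, (B1)–(B4) hold, and $Kr\le\lambda\to0$ with $K$ sufficiently large. For $1\le k\le\infty$, $\beta^{(k)}$ is sign consistent if $\mathrm E\xi^{s_k}<\infty$. For $2\le k\le\infty$, either of the following is enough:*

- *$P(\xi>x)=o(x^{-s_k})$ as $x\to\infty$;*
- *$P(\xi>x)=O(x^{-s_k})$ and $\lambda/r\to\infty$.*

For $\gamma=1/2$ we have $s_k=(3k-1)/(2k-1)$. The converged estimator is thus sign consistent at the original order of the penalty whenever

$$\mathrm E\big\{|\varepsilon|^{3/2}G(T)^{-1/2}\big\}<\infty .$$

The next theorem gives converses.

**Theorem 3**

- **i.** *Take any fixed true model as in Corollary 1, with $\varepsilon$ independent of $X_A$ and $\limsup_{x\to\infty}x^{s_\infty}P(\xi>x)=\infty$. Let $X$ consist of $X_A$ and one independent symmetric random sign. There is a sequence $\bar\lambda_n\to0$ with $\bar\lambda_n/r\to\infty$ for which the following holds whenever $0<\lambda\le\bar\lambda_n$. Along a subsequence of sample sizes, with probability at least $1/2-o(1)$, every iterate and every limit point selects the irrelevant covariate.*
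- **ii.** *Let $1\le k\le\infty$ and $1<s<s_{2k}$. There are a fixed true model with $q=1$, $|\varepsilon|=1$ and $P(\xi>x)=(1-1/s)x^{-s}$ for $x\ge1$, and designs with $p=n$, that satisfy (B1)–(B4) and the SRC and have the following property. For $\lambda=Kr$ with any sufficiently large constant $K$, $\beta^{(k)}$ selects an irrelevant covariate with probability tending to one. For $k=\infty$, this holds for every iterate and every limit point.*

Corollary 1 and part (i) give a characterization. Consider a fixed true model with $\varepsilon$ independent of $X_A$. The converged estimator is sign consistent for all designs satisfying (B1)–(B4) and all penalties with $r\ll\lambda\ll1$ if and only if

$$P(\xi>x)=O(x^{-s_\infty}).$$

Part (ii) shows that no fixed number of steps has this property. For a tail of order $x^{-s}$, $k$ steps suffice when $s>s_k$ and can fail when $s<s_{2k}$. Huang and Ma (2010) observed numerically that iterating to convergence helps. For $s_\infty<s<s_2$, the gain is visible in the limit: in the example of part (ii), the probability of correct selection tends to zero after one step and to one at convergence.

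## 5 Examples

In this section, $\gamma=1/2$, $\lambda=Kr$ and the assumptions of Corollary 1 hold.

### 5.1 Proportional hazards censoring

In the model of Koziol and Green (1976), $T$ is continuous and $G(t)=P(T\ge t)^{\rho/(1-\rho)}$, where $\rho$ is the censoring proportion. If $\varepsilon$ has all moments, Hölder's inequality gives $\mathrm E\xi^s<\infty$ for $1<s<1/\rho$. The example in Theorem 3(ii) is of this form, with $\rho=1/s$. We obtain the following ranges.

| Number of steps | Sign consistent if | Fails for some model and design if |
|---|---|---|
| 1 | $\rho<1/2$ | $\rho>3/5$ |
| 2 | $\rho<3/5$ | $\rho>7/11$ |
| $k$ | $\rho<(2k-1)/(3k-1)$ | $\rho>(4k-1)/(6k-1)$ |
| Until convergence | $\rho<2/3$ | $\rho>2/3$ |

### 5.2 Lognormal censoring

Let $\varepsilon$ and $C$ be normal with variances $\sigma^2$ and $\sigma_C^2$. Since $X'\beta_0$ is bounded, $\mathrm E\xi^s<\infty$ when $(s-1)\sigma^2<\sigma_C^2$. The one-step estimator is therefore sign consistent if $\sigma_C^2>\sigma^2$, and the converged estimator if $\sigma_C^2>\sigma^2/2$.

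## 6 Discussions

The two stages of the algorithm withstand large weights for different reasons. In the Lasso stage, fitting a subject can reduce the loss by at most $w_i\varepsilon_i^2/2$, and these amounts have a small sum over the longest survivors. In the later stages, the effective threshold of the bridge penalty is $\lambda^{1/(2-\gamma)}$, which is much larger than $\lambda$.

Several questions remain. For a fixed number $k$ of steps, we have not closed the gap between $s_{2k}$ and $s_k$. The boundary case in which $\lambda\asymp r$ and $P(\xi>x)\asymp x^{-s_\infty}$ is not decided. The constant $K$ depends on the unknown model, and tuning by cross validation is not covered. Finally, the nonzero coefficients are bounded away from zero, and we do not claim that the growth allowed for $q$ is optimal.

## Appendix: Proofs

We write w.h.p. for "with probability tending to one", and $\lesssim$ for an inequality up to a constant that depends neither on $n$ nor on the iteration. By passing to subsequences, we may assume that $p$ is bounded or that $p\to\infty$. We always take $K\ge1$.

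We use Bernstein's inequality for martingales (van de Geer 1995, Lemma 2.1). If a martingale $\mathcal M$ starts at zero and has jumps bounded by $c$, then

$$P\{|\mathcal M_t|\ge x\text{ and }\langle\mathcal M\rangle_t\le v\text{ for some }t\}\le2\exp\Big\{-\frac{x^2}{2(v+cx)}\Big\}.\tag{3}$$

We first change the time scale. Put $T_i^*=-\log G(T_i)$. Represent $C_i$ as the quantile of order $1-e^{-C_i^*}$ of its law, where the $C_i^*$ are independent standard exponential variables, independent of all $(X_l,\varepsilon_l)$. Almost surely, $C_l<T_i$ if and only if $C_l^*<T_i^*$. Sorting by $Y_i^*=\min(T_i^*,C_i^*)$, with ties broken by $T_i$, therefore gives an ordering that is admissible in (1).

Let $R(t)=\#\{i:Y_i^*\ge t\}$. Let $D(t)$ be the product of $R(s)/\{R(s)-1\}$ over the censoring times $s<t$ with $R(s)\ge2$. By (1),

$$w_i=\delta_iD(T_i^*)/n .$$

Let $N_i(t)=1\{C_i^*\le t,\ \delta_i=0\}$. In the filtration that reveals all $(X_i,\varepsilon_i)$ at time zero, the processes $\mathcal M_i(t)=N_i(t)-\min(t,Y_i^*)$ are orthogonal martingales.

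Part (i) of the next lemma is a form of the ratio bounds of Gill (1980) and Zhou (1991). The other parts use the redistribution of mass of Efron (1967). For other concentration inequalities with censored data, see Goldberg (2019).

**Lemma 1** *Suppose that (B3) holds. Let $f\in\mathbb R^m$ and $F\ge\|f\|_\infty$ be integrable functions of $(X,\varepsilon)$. Put $\Xi=\delta e^{T^*}F$, $h=\log(2m)/n$ and $\Delta_f=\|\sum_iw_if_i-\mathrm Ef\|_\infty$.*

- **i.** *The variable $W=\sup\{|\log D(t)-t|:0\le t\le\max_iY_i^*\}$ satisfies $\mathrm EW\le10$.*
- **ii.** *Uniformly over $n$, $m$ and all laws,*
$$\Delta_f=O_p\Big(\inf_{x>0}\{hx+\mathrm E\min(\Xi^2/x,\ \Xi)\}\Big).$$
*The infimum is at most $2(h\mathrm E\Xi^2)^{1/2}$. It tends to zero if $h\to0$ and $F$ is uniformly integrable.*
- **iii.** *Suppose that $m\to\infty$, $h\to0$, and $F$ is uniformly bounded and vanishes on $\{T^*>l\}$, where $l=l_n$ is bounded and $\liminf P(T^*\ge l)>0$. Then w.h.p. $\Delta_f\le c_0\{h(1+\mathrm E\Xi^2)\}^{1/2}$, where $c_0$ is an absolute constant.*

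**Proof of Lemma 1** Let $g(R)=\log\{R/(R-1)\}$ for $R\ge2$, and $g(1)=0$. For $t\le\max_iY_i^*$,

$$\log D(t+)-t=\sum_i\int_0^tg(R)\,d\mathcal M_i+\int_0^t\{Rg(R)-1\}\,ds.\tag{4}$$

We have $|Rg(R)-1|\le2/R$ and $Rg(R)^2\le4/R$. Since $R$ takes different values at different censoring times,

$$\mathrm E\int\frac{1\{R\ge1\}}R\,ds=\mathrm E\sum_i\int\frac{dN_i}{R^2}\le\sum_{j\ge1}j^{-2}<2 .$$

Doob's inequality gives $\mathrm EW\le2\sqrt8+4<10$. This proves (i).

Suppose next that $e^{T^*}F\le x$. Give each subject mass $1/n$ at time zero, and share the mass of each censored subject equally among those still at risk. A subject at risk at time $t$ then has mass $D(t)/n$, and the final masses are the $w_i$.

Let $\bar f(t)$ be the mean of $f_i$ over the risk set. When $R(t)\ge2$, censoring subject $i$ at time $t$ changes the mass-weighted sum of the $f_i$ by $n^{-1}DR(R-1)^{-1}(\bar f-f_i)$. These possible changes sum to zero over the risk set, so $dN_i$ can be replaced by $d\mathcal M_i$. Hence

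$$\sum_iw_if_i=\frac1n\sum_if_i+\frac1n\sum_i\int1\{R\ge2\}\frac{DR}{R-1}(\bar f-f_i)\,d\mathcal M_i-f^\dagger.\tag{5}$$

Here $f^\dagger=D(Y_i^*)f_i/n$ if the last subject $i$ is censored, and $f^\dagger=0$ otherwise.

For $\Lambda\ge1$, let $\Omega_\Lambda$ be the event that $D(t)\le\Lambda e^t$ whenever a subject with $F_i>0$ is at risk. On this event $\|f^\dagger\|_\infty\le\Lambda x/n$, and we may insert the predictable indicator $1\{D(t)\le\Lambda e^t\}$ in (5).

Every subject at risk at time $t$ has $e^tF_i\le x$. Each coordinate of the resulting martingale therefore has jumps at most $4\Lambda x/n$. Its predictable variation is at most

$$\frac{4\Lambda^2}{n^2}\int_0^\infty e^{2t}\sum_iF_i^21\{Y_i^*\ge t\}\,dt\le\frac{2\Lambda^2V}n,\qquad V=\frac1n\sum_iF_i^2e^{2Y_i^*}.$$

Since $\mathrm E(e^{2Y^*}\mid X,\varepsilon)=2e^{T^*}-1$, we have $\mathrm EV\le2\mathrm E(F^2e^{T^*})=2\mathrm E\Xi^2$. Apply (3) to this martingale and to the centered independent sum in (5). For $v\ge\mathrm E\Xi^2$, $y\ge1$ and an absolute constant $c$,

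$$P\big\{\Delta_f>c\Lambda(\sqrt{vy/n}+xy/n)\big\}\le4me^{-y}+P(V>v)+P(\Omega_\Lambda^c).\tag{6}$$

For (ii), split $f$ according to whether $e^{T^*}F\le x$. For the first part, use (6) with $y=B\log(2m)$, $v=B\,\mathrm E(\Xi^2;\Xi\le x)$ and $\Lambda=e^B$. By (i) and Markov's inequality, the right side of (6) tends to zero as $B\to\infty$, uniformly in everything else.

The weighted sum of the second part has maximum norm at most $e^Wn^{-1}\sum_i\Xi_i1\{\Xi_i>x\}$. The expectation of that part has maximum norm at most

$$\mathrm E(F;\,e^{T^*}F>x)=\mathrm E(\Xi;\,\Xi>x).\tag{7}$$

Thus $\Delta_f=O_p[\{h\mathrm E(\Xi^2;\Xi\le x)\}^{1/2}+hx+\mathrm E(\Xi;\Xi>x)]$. The inequality $\sqrt{hv}\le hx+v/x$ gives the stated rate. The second claim follows from $\min(\Xi^2/x,\Xi)\le\Xi^2/x$. If $F$ is uniformly integrable, then so is $\Xi$, by (7) and $T^*=O_p(1)$. This gives the last claim.

For (iii), $R(l)$ is w.h.p. at least a fixed positive multiple of $n$. Stop (4) when $R$ falls below that level. Its drift and predictable variation on $[0,l]$ are then $O(1/n)$, so $P(\Omega_2)\to1$. Also $V\le2\mathrm E\Xi^2+1$ w.h.p., because $V$ is an average of bounded independent variables. Use (6) with this $v$, bounded $x$ and $y=2\log(2m)$. The term $xy/n$ is $o(\sqrt h)$. ∎

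For $0<a<1$, let $l_a$ be the smallest $(1-a)$-quantile of $T^*$. It is bounded in $n$, and $P(T^*\ge l_a)\ge a$. Define

$$O_a=\{|\varepsilon|\le1/a,\ T^*\le l_a\}.$$

These events increase as $a\downarrow0$, and $\sup_nP(O_a^c)\to0$. We write $i\in O_a$ if the event occurs for subject $i$.

**Lemma 2** *Under (B1)–(B3), $\|z\|_\infty=O_p(\eta_n)$ and $\eta_n\to0$. If also $p\to\infty$ and $\xi^2$ is uniformly integrable, then $\|z\|_\infty\lesssim r$ w.h.p.*

**Proof of Lemma 2** We have $\|z\|_\infty\le2M\|\sum_iw_iZ_i\varepsilon_i\|_\infty$ and $\mathrm E(Z\varepsilon)=0$. The first two claims follow from Lemma 1(ii) with $F=M|\varepsilon|$.

For the last claim, split $f=Z\varepsilon$ over $O_a$ and $O_a^c$. By Lemma 1(iii), the first part has $\Delta_f\le cr$ w.h.p., where $c$ does not depend on $a$. By Lemma 1(ii), the second has $\Delta_f=O_p[r\{\mathrm E(\xi^2;O_a^c)\}^{1/2}]$, uniformly in $a$. Letting $a\downarrow0$ shows that the sum is at most $(c+1)r$ w.h.p. ∎

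The next lemma follows the approach of van de Geer and Muro (2014) and Koltchinskii and Mendelson (2015). Write $|u|_Z=\{\mathrm E(Z'u)^2\}^{1/2}$.

**Lemma 3** *Under (B1)–(B4), there are constants $\bar a,c_1>0$ such that w.h.p.*

$$|u|_Z\le c_1\Big[\Big\{\sum_{i\in O_{\bar a}}w_i(Z_i'u)^2\Big\}^{1/2}+r\|u\|_1\Big]\quad\text{for all }u\in\mathbb R^{p+1},\tag{8}$$

$$\|u\|\lesssim(u'\hat\Sigma u)^{1/2}+r\|u\|_1\quad\text{for all }u\in\mathbb R^p.\tag{9}$$

**Proof of Lemma 3** Choose $\bar a$ with $P(O_{\bar a}^c)\le\kappa^2/4$, and let $\chi=\delta1_{O_{\bar a}}$. By (B4) and the Cauchy–Schwarz inequality,

$$\mathrm E(\chi|Z'u|)\ge e^{-l_{\bar a}}\,\mathrm E(|Z'u|;O_{\bar a})\ge\tfrac12\kappa e^{-l_{\bar a}}|u|_Z .$$

Let $\Psi=\sup_{\|u\|_1\le1}\big|n^{-1}\sum_i\chi_i|Z_i'u|-\mathrm E(\chi|Z'u|)\big|$. Since $w_i\ge\delta_i/n$,

$$|u|_Z\lesssim\Big\{\sum_{i\in O_{\bar a}}w_i(Z_i'u)^2\Big\}^{1/2}+\Psi\|u\|_1 .$$

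Symmetrization, contraction and Hoeffding's maximal inequality give $\mathrm E\Psi\lesssim r$. The bounded differences inequality gives $P(\Psi>\mathrm E\Psi+Mr)\le p^{-2}$. This proves (8) when $p\to\infty$. When $p$ is bounded, $\Psi\|u\|_1=o_p(1)|u|_Z$ uniformly in $u$, and this term can be absorbed on the left.

For (9), apply (8) to $(-\bar X_w'u,u')'$ and use $|\bar X_w'u|\le M\|u\|_1$. ∎

**Proof of Theorem 1** If $p$ is bounded, (9) shows that the smallest eigenvalue of $\hat\Sigma$ is w.h.p. bounded away from zero. Comparing the Lasso objective at $\beta^{(0)}$ and $\beta_0$ then gives

$$\|\beta^{(0)}-\beta_0\|\lesssim\|z\|_\infty+\lambda=o_p(1).\tag{10}$$

Now let $p\to\infty$. Fix $0<\tau\le\min\{1,(8c_1)^{-2}\}$, and choose $a\le\bar a$ with $\sup_n\mathrm E(\varepsilon^2;O_a^c)\le\tau$. By Lemma 1(ii) and (iii), there is a constant $c_\tau$ such that w.h.p.

$$\sum_{i\notin O_a}w_i\varepsilon_i^2\le2\tau,\qquad\Big\|\sum_{i\in O_a}w_iZ_i\varepsilon_i-\mathrm E(Z\varepsilon;O_a)\Big\|_\infty\le c_\tau r.\tag{11}$$

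Let $u\in\mathbb R^{p+1}$ be the error of the Lasso, with the intercept as coordinate $0$. By the definition of the Lasso,

$$\sum_iw_i\{\tfrac12(Z_i'u)^2-\varepsilon_iZ_i'u\}+\lambda\|u\|_1\le2\lambda\|u_{A\cup\{0\}}\|_1 .$$

The right side is at most $2\kappa^{-1}\lambda\sqrt{q+1}\,|u|_Z$, which is at most $\sqrt\tau|u|_Z$ for large $n$. Each summand with $i\notin O_a$ is at least $-w_i\varepsilon_i^2/2$. Since $\mathrm E(Z\varepsilon)=0$,

$$|\mathrm E(\varepsilon Z'u;O_a)|=|\mathrm E(\varepsilon Z'u;O_a^c)|\le\sqrt\tau\,|u|_Z .$$

For $K\ge2c_\tau$, these bounds and (11) give

$$\sum_{i\in O_a}w_i(Z_i'u)^2+\lambda\|u\|_1\le4\sqrt\tau\,|u|_Z+2\tau .$$

Put $y=|u|_Z/\sqrt\tau$. By (8), $O_{\bar a}\subset O_a$ and $r\le\lambda$,

$$y\le c_1\{(4y+2)^{1/2}+\sqrt\tau(4y+2)\}\le c_1(4y+2)^{1/2}+\tfrac12y+\tfrac14 .$$

Hence $y$ is bounded by a constant that does not depend on $\tau$. The theorem follows from $\|u\|\le\sqrt\tau y/\kappa$ by taking $\tau$ small. ∎

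For the iterations, define

$$e_k=\|\beta^{(k)}-\beta_0\|,\qquad\zeta=\sqrt q\max(\|z\|_\infty,\lambda),\qquad t=\Big(\frac{\gamma\lambda}{2\zeta}\Big)^{1/(1-\gamma)},\qquad\theta=\frac\zeta t .$$

Then $\zeta=O_p(\zeta_n)$, and $\theta$ is a constant multiple of $(\zeta^{2-\gamma}/\lambda)^{1/(1-\gamma)}$. The recursion below is of the type used by Zhang (2010), with the cutoff $t$ adapted to a score that may be much larger than $\lambda$.

**Lemma 4** *Suppose that $\lambda\ge r$, $e_{k-1}\le b/2$, and $\zeta$ and $\theta$ are below a sufficiently small constant. There are constants $c_2,c_3>0$ with the following properties.*

- **i.** *If (9) holds, then $e_k\le c_2(\zeta+\theta e_{k-1})$.*
- **ii.** *If the eigenvalues of $\hat\Sigma_{AA}$ are bounded below by a positive constant and $e_{k-1}\le c_3t$, then $\operatorname{sgn}(\beta^{(k)})=\operatorname{sgn}(\beta_0)$, $e_k\le c_2\zeta$ and $\beta_A^{(k)}=\Phi(\beta_A^{(k-1)})$, where*
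$$\Phi(v)=\beta_{0A}+\hat\Sigma_{AA}^{-1}\Big\{z_A-\gamma\lambda\big(\operatorname{sgn}(\beta_{0j})|v_j|^{\gamma-1}\big)_{j\in A}\Big\}.$$

**Proof of Lemma 4** Since $e_{k-1}\le b/2$, we have $\omega_j\lesssim\lambda$ on $A$. Thus $\|z_A\|+\|\omega_A\|\lesssim\zeta$.

For (i), let $J=\{j\notin A:|\beta_j^{(k-1)}|>t\}$ and $J'=(A\cup J)^c$. Then $|J|\le e_{k-1}^2/t^2$, and $\omega_j\ge2\zeta$ on $J'$. Put $u=\beta^{(k)}-\beta_0$. Comparing the objective at $\beta^{(k)}$ and $\beta_0$ and using (2),

$$\tfrac12u'\hat\Sigma u+\zeta\|u_{J'}\|_1\lesssim\zeta(1+e_{k-1}/t)\|u\|.\tag{12}$$

It follows that $\|u\|_1\lesssim(\sqrt q+e_{k-1}/t)\|u\|$. Since $\sqrt q\,r\le\zeta$, we get $r\|u\|_1\lesssim(\zeta+\theta)\|u\|$. The last term of (9) can therefore be absorbed, and $\|u\|^2\lesssim u'\hat\Sigma u$. Substituting in (12) proves (i).

For (ii), let $u_A=\Phi(\beta_A^{(k-1)})-\beta_{0A}$ and $u_{A^c}=0$. Then $\|u\|\lesssim\zeta$ and $u'\hat\Sigma u\lesssim\zeta^2$. So $\beta_0+u$ has the correct signs and satisfies the Karush–Kuhn–Tucker (KKT) equations on $A$. For $j\notin A$, the bound $\hat\Sigma_{jj}\le M^2$ gives

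$$|z_j-(\hat\Sigma u)_j|\le\zeta+M(u'\hat\Sigma u)^{1/2}\lesssim\zeta,\qquad\text{while}\qquad\omega_j\ge2c_3^{\gamma-1}\zeta .$$

For small $c_3$, the KKT inequalities are strict. Since $\hat\Sigma_{AA}$ is positive definite, $\beta_0+u$ is the unique minimizer. ∎

**Proof of Theorem 2, parts (i) and (ii)** Since $\zeta_n\ge\lambda$ and $1<a_k\le2-\gamma$ for $k\ge2$, either hypothesis implies $\zeta_n\to0$ and $\theta=o_p(1)$. Theorem 1 gives $e_0\le b/2$ w.h.p. By (9) and $\sqrt q\,r\to0$, the eigenvalues of $\hat\Sigma_{AA}$ are w.h.p. bounded below. Induction with Lemma 4(i) shows that w.h.p., for all $k$,

$$e_k\le b/2\qquad\text{and}\qquad e_k\le2c_2\zeta+b(c_2\theta)^k .$$

We have $\zeta=\theta t=o_p(t)$. By Lemma 4(ii), iterate $k$ and all later iterates therefore have the correct signs w.h.p., provided that $(c_2\theta)^{k-1}=o_p(t)$.

For fixed $k$, the ratio $\theta^{k-1}/t$ is a constant multiple of $(\zeta^{a_k}/\lambda)^{k/(1-\gamma)}$. This proves (ii). For $k=\lceil\log n\rceil$, w.h.p. $(c_2\theta)^{k-1}\le3/n$ and $t\ge\zeta\ge r\ge(\log2/n)^{1/2}$. This proves the sign statement in (i) for finite $k$.

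It remains to identify the limit. Let $\hat\beta$ be any global minimizer of $L$, which exists because $L$ is continuous and coercive. As in Chen et al. (2010), the second derivative in a nonzero coordinate is nonnegative, so $\gamma(1-\gamma)\lambda|\hat\beta_j|^{\gamma-2}\le M^2$. Thus

$$|\hat\beta_j|\gtrsim\lambda^{1/(2-\gamma)}\quad\text{whenever }\hat\beta_j\ne0.\tag{13}$$

The hypothesis gives $q=o(\lambda^{-2(1-\gamma)/(2-\gamma)})$, and hence $q\lambda\to0$. With Lemma 1(ii), this shows that $\lambda\sum_j|\hat\beta_j|^\gamma\le L(\beta_0)=O_p(1)$. By (13), the number $N$ of false positives of $\hat\beta$ is $O_p(\lambda^{-2/(2-\gamma)})=o_p(r^{-2})$. So (9) gives $\|u\|^2\lesssim u'\hat\Sigma u$ w.h.p. for $u=\hat\beta-\beta_0$.

On $A$ we have $|\beta_{0j}|^\gamma-|\hat\beta_j|^\gamma\le b^{\gamma-1}|u_j|$. The inequality $L(\hat\beta)\le L(\beta_0)$ and (13) now give

$$\sqrt N\,\lambda^{1/(2-\gamma)}\lesssim\|u\|\lesssim\zeta(1+\sqrt N).$$

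Since $\zeta=o_p(\lambda^{1/(2-\gamma)})$, w.h.p. every global minimizer has $N=0$ and $\|u\|\lesssim\zeta$. It then has the correct signs, and its stationarity equations read $\hat\beta_A=\Phi(\hat\beta_A)$.

On the ball $\|v-\beta_{0A}\|\le b/2$, the map $\Phi$ has Lipschitz constant $O(\lambda)<1$. Hence $\hat\beta$ is unique. The iterates stay in this ball and eventually follow $\Phi$, so they converge to $\hat\beta$. ∎

**Proof of Theorem 2, part (iii)** Here $\eta_n=O(r)$, so $\zeta$ and $\theta$ are $o_p(1)$. The eigenvalues of $\hat\Sigma_{AA}$ are w.h.p. bounded below, by (9) or the SRC. It suffices to show that $e_0\lesssim\zeta$ w.h.p., since Lemma 4(ii) then applies inductively from $k=1$.

For bounded $p$, this is (10). For $p\to\infty$, Lemma 2 gives $\lambda\ge3\|z\|_\infty$ w.h.p. when $K$ is large. The Lasso error $u$ then satisfies

$$u'\hat\Sigma u\le3\lambda\sqrt q\,\|u_A\|,\qquad\|u_{A^c}\|_1\le2\|u_A\|_1 .$$

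Under (B4), inequality (9) gives $\|u\|\lesssim\sqrt q\lambda$.

Under the SRC, we use the block argument of Bickel et al. (2009). Divide $A^c$, in decreasing order of $|u_j|$, into blocks of size $m=\lfloor(2+4c^*/c_*)q\rfloor\ge(1+4c^*/c_*)q$. The $\ell_2$ norms of the blocks after the first sum to at most $\|u_{A^c}\|_1/\sqrt m$. Therefore

$$(u'\hat\Sigma u)^{1/2}\ge\big\{\sqrt{c_*}-2\sqrt{c^*q/m}\big\}\|u_A\|\gtrsim\|u_A\| .$$

For bounded $q$, this gives $\|u\|\le\|u\|_1\lesssim\lambda$. ∎

**Proof of Corollary 1** The case $k=1$ is Theorem 2(iii). For $1<s<2$, integration of the tail shows that $P(\xi>x)=O(x^{-s})$ implies $\mathrm E\min(\xi^2/x,\xi)=O(x^{1-s})$. Taking $x=r^{-2/s}$ gives $\eta_n=O(r^{2-2/s})$. If the tail is $o(x^{-s})$, taking $x$ to be an arbitrarily small multiple of $r^{-2/s}$ gives $\eta_n=o(r^{2-2/s})$.

Since $2-2/s_k=1/a_k$ and $a_k>1$, either tail condition yields $\zeta_n^{a_k}=o(\lambda)$. Finally, $\mathrm E\xi^{s_k}<\infty$ implies the first tail condition. ∎

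**Proof of Theorem 3, part (i)** Write $s=s_\infty$. Choose $x_l\to\infty$ and $B_l\to\infty$ with $P(\xi>x_l)\ge B_l^2x_l^{-s}$, and put $n_l=\lceil x_l^s/B_l\rceil$. Then $n_lP(\xi>x_l)\to\infty$ and $x_l/n_l^{1/s}\to\infty$. Since $(1-1/s)(2-\gamma)=1/2$, we have $\sqrt{n_l}\,(x_l/n_l)^{2-\gamma}\to\infty$.

Choose $\bar\lambda_n\to0$ with $\sqrt n\bar\lambda_n\to\infty$ and $\bar\lambda_{n_l}=o\{(x_l/n_l)^{2-\gamma}\}$. We work along $n=n_l$. W.h.p., some subject $i$ has $\xi_i>x_l$, and then $w_i|\varepsilon_i|\ge e^{-W}x_l/n$.

The error of this subject is bounded away from zero. To see this, choose $c>0$ with $P(\varepsilon>2c)>0$, and let $t_0$ be the essential supremum of $\alpha+X'\beta_0$. By independence, $P(T>t_0+c)>0$, so $G(t_0+c)>0$ by (B3). If $|\varepsilon|\le c$, then $\xi\le c/G(t_0+c)$, which is below $x_l$ for large $l$.

Let $\hat\varepsilon_1,\dots,\hat\varepsilon_n$ be the residuals of the $T_j$ from the weighted least squares fit on $(1,X_A)$. That fit is consistent by Lemmas 1 and 3, so $|\hat\varepsilon_i|\ge|\varepsilon_i|/2$ w.h.p. Give the irrelevant covariate the index $p=q+1$, and put

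$$y=z_p-\hat\Sigma_{pA}\hat\Sigma_{AA}^{-1}z_A=\sum_{j=1}^nw_j\hat\varepsilon_jX_{jp}.$$

Given all other variables, the $X_{jp}$ are independent symmetric signs. Hence $|y|\ge w_i|\hat\varepsilon_i|$ with conditional probability at least $1/2$. On this event $\lambda=o_p(|y|^{2-\gamma})$ by Lemma 1(i). Since $y=o_p(1)$, we also have $\lambda=o_p(|y|)$ there.

By induction, the argument for (10) shows that w.h.p. every iterate is within $b/2$ of $\beta_0$. So $\omega_j\lesssim\lambda$ on $A$ at every step, where $\omega_j=\lambda$ at step $0$. Eliminate the coordinates in $A$ from the KKT equations. The resulting Schur complement is at most $\hat\Sigma_{pp}\le1$, so for a constant $c'$,

$$|\beta_p^{(k)}|\ge|y|-c'\lambda-\omega_p .$$

This gives $|\beta_p^{(0)}|\ge|y|/2$. If $|\beta_p^{(k-1)}|\ge|y|/2$, then $\omega_p\le\gamma\lambda(|y|/2)^{\gamma-1}\le|y|/4$, and so $|\beta_p^{(k)}|\ge|y|/2$. The bound holds for every iterate and passes to limit points. ∎

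**Proof of Theorem 3, part (ii)** We first take $k<\infty$.

*The model.* Let $X_1$ be uniform on $[0,1]$, let $\varepsilon$ be an independent symmetric sign, and put $T=X_1+\varepsilon$. Let $C$ be independent, with $G(t)=P(T\ge t)^{1/(s-1)}$. The survival function of $T$ evaluated at $T$ is a uniform variable $U$. Thus, for $x\ge1$,

$$P(\xi>x)=\int_0^{x^{1-s}}v^{1/(s-1)}\,dv=(1-1/s)x^{-s}.$$

We have $U=(1-X_1)/2$ when $\varepsilon=1$, and $U\ge1/4$ on $\{X_1\le1/2\}\cup\{\varepsilon=-1\}$.

The condition $s<s_{2k}$ means $(1-1/s)a_{2k}<1/2$. We can therefore choose $\mu$ and $\nu>0$ with

$$2k\nu<1-1/s<\mu<1/2,\qquad\mu(2-\gamma)-\nu(1-\gamma)<1/2.\tag{14}$$

Put $d=n^{-\mu}$, $\ell=\lceil n^\nu\rceil$ and $H=\{X_1>1-2d\}$.

*The design.* Take disjoint sets $I_0,\dots,I_k\subset\{2,\dots,n\}$ with $|I_g|=\ell^{2(k-g)}$, and let $I$ be their union. For $j\in I_g$, put $v_j=|I_g|^{-1/2}$. Define a matrix $\Pi$ on $I\times I$ with zero diagonal and $\Pi_{jl}=v_jv_l/\{4(k+1)\}$ for $j\ne l$. Its Frobenius norm is at most $1/4$.

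The matrix with unit diagonal and off-diagonal entries $-\sin(\pi\Pi_{jl}/2)$ is then positive definite. Let $(\tilde\sigma_j)_{j\in I}$ be the signs of a centered normal vector with this covariance. By the arcsine formula, $\mathrm E\tilde\sigma_j\tilde\sigma_l=-\Pi_{jl}$ for $j\ne l$. Set $\tilde\sigma_j=0$ outside $I$.

Let $\sigma_2,\dots,\sigma_n$ be independent symmetric signs. Take $\sigma$, $\tilde\sigma$ and $(X_1,\varepsilon,C)$ independent, and define

$$S_j=1\{X_1\le1/2\}(\sigma_j+\tilde\sigma_j),\qquad X_j=S_j-1_H1\{j\in I\},\qquad2\le j\le n .$$

Conditions (B1)–(B3) are clear. Since $|I|d\to0$, we have $|u|_Z\lesssim\|u\|$. Restricting to $X_1\le1/2$ and using Jensen's inequality, symmetry and Khintchine's inequality,

$$\mathrm E|Z'u|\ge\max\Big\{\mathrm E(|u_0+u_1X_1|;X_1\le\tfrac12),\ \tfrac12\mathrm E\Big|\sum_{j\ge2}u_j\sigma_j\Big|\Big\}\gtrsim\|u\| .$$

Thus (B4) holds, and the eigenvalues of $\operatorname{Cov}(X)$ are bounded above and away from zero. By Lemma 1(ii), the largest absolute entry of $\hat\Sigma-\operatorname{Cov}(X)$ is $o_p(1)$. So the SRC holds too.

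*The KKT equations.* Consider any weighted Lasso restricted to $\{1\}\cup I$, with $\omega_1\le2\lambda$. Let $u$ be its error, including the intercept. By (2), (9), Lemma 2 and (14), uniformly over the weights,

$$\|u\|_1=O_p\{|I|(\log n/n)^{1-1/s}\}=o_p(1).\tag{15}$$

In particular, $\omega_1\le2\lambda$ continues to hold at the next step.

We have $P(H,\varepsilon=1,\delta=1)\le d^{s/(s-1)}=o(1/n)$. So w.h.p. every uncensored subject in $H$ has $\varepsilon=-1$. Lemma 1(ii), applied to $1_H1\{\varepsilon=-1\}$, shows that their total weight is $d+O_p(n^{-1/2})$.

The $S_j$ vanish unless $U\ge1/4$. Lemma 1(iii) therefore gives, w.h.p.,

$$\max_j\Big|\sum_iw_iS_{ij}\varepsilon_i\Big|+\max_{j,l}\Big|\sum_iw_iS_{ij}Z_{il}-\mathrm E(S_jZ_l)\Big|\lesssim r .$$

For $j\notin\{1\}\cup I$, it follows from (15) that $|\sum_iw_iX_{ij}(\varepsilon_i-Z_i'u)|<\lambda$ when $K$ is large. The unrestricted Lasso is thus supported on $\{1\}\cup I$, and so are all iterates.

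For $j\in I$, the same bounds and $r=o(d)$ give

$$\sum_iw_iX_{ij}(\varepsilon_i-Z_i'u)=y_j-(\Gamma u_I)_j,\qquad\Gamma=\mathrm{Id}-\Pi/2,$$

where $y_j=d\{1+o_p(1)\}$ uniformly over $j$ and the steps. We may assume that $y_j\ge3d/4$.

By the KKT conditions, $u_I$ is the unique minimizer of $\frac12x'\Gamma x-y'x+\sum_j\omega_j|x_j|$, with $y$ held fixed. Replacing each $x_j$ by $|x_j|$ does not increase this function, so $u_I\ge0$. The KKT conditions then imply

$$u_j\ge\tfrac12d+\tfrac12(\Pi u_I)_j\qquad\text{whenever }\omega_j\le d/4.\tag{16}$$

*The iterations.* We claim that at step $g\le k$, $\omega_j\le d/4$ for all $j\in I_g\cup\dots\cup I_k$. This holds at step $0$ because $\lambda=o(d)$.

Suppose that it holds at step $g<k$. By (16), $u_l\ge d/2$ on $I_g$. For $j\in I_{g+1}\cup\dots\cup I_k$, a second use of (16) gives

$$u_j\ge\frac{v_j|I_g|^{1/2}d}{16(k+1)}\ge\frac{\ell d}{16(k+1)} .$$

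The next weight on $j$ is therefore $O\{\lambda(\ell d)^{\gamma-1}\}$, which is $o(d)$ by (14). This proves the claim. At step $k$, (16) shows that the covariate in $I_k$ is selected.

For $k=\infty$, let $I$ consist of one index $j$, with $\Pi=0$, and choose $\mu>1-1/s$ with $\mu(2-\gamma)<1/2$. The argument up to (16) is unchanged. If $u_j\ge d/2$ at one step, the next weight is $O(\lambda d^{\gamma-1})=o(d)$. Hence $u_j\ge d/2$ at every step and at every limit point. ∎

## References

Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous analysis of Lasso and Dantzig selector. Ann Stat 2009;37:1705–1732.

Chen X, Xu F, Ye Y. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. SIAM J Sci Comput 2010;32:2832–2852.

Efron B. The two sample problem with censored data. Proc Fifth Berkeley Symp Math Stat Probab 1967;4:831–853.

Fan J, Xue L, Zou H. Strong oracle optimality of folded concave penalized estimation. Ann Stat 2014;42:819–849.

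Feng X, Huang J, Jiao Y, Zhang S. $\ell_0$-regularized high-dimensional accelerated failure time model. 2020. arXiv:2002.03318.

Gill RD. Censoring and stochastic integrals. Amsterdam: Mathematisch Centrum; 1980.

Goldberg Y. Hoeffding-type and Bernstein-type inequalities for right censored data. 2019. arXiv:1903.01991.

Hu J, Chai H. Adjusted regularized estimation in the accelerated failure time model with high dimensional covariates. J Multivar Anal 2013;122:96–114.

Huang J, Horowitz JL, Ma S. Asymptotic properties of bridge estimators in sparse high-dimensional regression models. Ann Stat 2008;36:587–613.

Huang J, Ma S. Variable selection in the accelerated failure time model via the bridge method. Lifetime Data Anal 2010;16:176–195.

Huang J, Zhang C-H. Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. J Mach Learn Res 2012;13:1839–1864.

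Knight K, Fu W. Asymptotics for lasso-type estimators. Ann Stat 2000;28:1356–1378.

Koltchinskii V, Mendelson S. Bounding the smallest singular value of a random matrix without concentration. Int Math Res Not 2015;2015:12991–13008.

Koziol JA, Green SB. A Cramér–von Mises statistic for randomly censored data. Biometrika 1976;63:465–474.

Li P, Hu R, Ding Y, Xiao Y. A primal dual active set with continuation algorithm for $\ell_0$-penalized high-dimensional accelerated failure time model. 2025. arXiv:2502.12621.

Pan X, Sun Q, Zhou W-X. Iteratively reweighted $\ell_1$-penalized robust regression. Electron J Stat 2021;15:3287–3348.

Stute W. Consistent estimation under random censorship when covariables are present. J Multivar Anal 1993;45:89–103.

van de Geer S. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. Ann Stat 1995;23:1779–1801.

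van de Geer S, Muro A. On higher order isotropy conditions and lower bounds for sparse quadratic forms. Electron J Stat 2014;8:3031–3061.

Zhang C-H, Zhang T. A general theory of concave regularization for high-dimensional sparse estimation problems. Stat Sci 2012;27:576–593.

Zhang T. Analysis of multi-stage convex relaxation for sparse regularization. J Mach Learn Res 2010;11:1081–1107.

Zhou M. Some properties of the Kaplan–Meier estimator for independent nonidentically distributed random variables. Ann Stat 1991;19:2266–2274.

Zhou M. M-estimation in censored linear models. Biometrika 1992;79:837–841.
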